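# Tapered Sampling: The Minimax Rate of Score-Based Sampling Beyond Gaussians

Claude

*Autonomous unpublished manuscript*

**Abstract.** On Gaussian targets, the best use of $r$ score evaluations is given by Zolotarev's rational approximants, and the error decays geometrically in $r$. We determine what replaces this rate when the target may be slightly non-Gaussian. For strongly log-concave targets on $\mathbb R^d$ with condition number $\kappa$, the minimax 2-Wasserstein error in high dimension is
$$(\kappa-1)\sqrt d\;e^{-\pi\sqrt{3r}},$$
to first order in $\kappa-1$ and up to a factor polynomial in $r$. It is attained by *Taperflow*, a one-round sampler whose noise levels have a triangular density on the logarithmic axis. The lower bound, with the constant $\pi\sqrt3$, holds for every adaptive randomized algorithm that tolerates oracle errors of norm $d^{-1/4}$. With exact scores and unrestricted real arithmetic, the error is still at least $(\kappa-1)\sqrt d\,e^{-O(\sqrt r)}$. In particular, at $\kappa=1+d^{-1/3}$, one query samples any Gaussian to unit error, while log-concave targets require $\Theta(\log^2d)$ exact queries.

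## 1 Introduction

A flow-based sampler turns Gaussian noise into a sample by evaluating the score of the target at a few noise levels. Becker et al. (2026) pose the joint choice of these levels and of the update rule as a minimax problem over a class of targets. For Gaussians with condition number $\kappa$, they reduce it to Zolotarev's approximation problem. Their sampler, Zoloflow, uses a uniform grid in elliptic time. Its error decays geometrically in the budget $r$, and is of order $(\kappa-1)^{2r+1}$ as $\kappa\to1$.

Their treatment of log-concave targets is different. Trajectories may fail to be analytic at the terminal time, so the elliptic parameter is tuned to the accuracy instead of to $\kappa$, and geometric convergence is lost. They give no lower bound for this class, so the loss could be an artifact of integrating the probability-flow ODE. We ask:

> *What takes the place of Zolotarev's rate, and of the elliptic grid, once the target may be slightly non-Gaussian?*

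### 1.1 Contributions

**1. The Tapered Schedule and Taperflow.** To first order in $\kappa-1$, log-concave sampling is a weighted quadrature problem. Solving it gives a sampler with error $O\big((\kappa-1)\sqrt d\,r^3e^{-\pi\sqrt{3r}}+(\kappa-1)^2\sqrt d\big)$ (Theorem 4.1).

**2. A Sharp Minimax Rate.** Adaptivity and randomization cannot improve the exponent $\pi\sqrt{3r}$ for algorithms that tolerate vanishing oracle errors (Theorem 4.2). The bound concerns the law of the output, so it also covers methods that do not follow the ODE.

**3. A Lower Bound for Exact Scores.** Exact replies allow arbitrarily unstable computations, such as high-order differences of nearly coincident queries. These can change at most the constant in the exponent. Hence $\Omega(\log^2d)$ exact queries are necessary at constant accuracy (Theorem 4.3).

The proofs are in the Appendix.

### 1.2 Related Work

**Sampling from smoothed scores.** Liu (2026) samples Gaussians by rational approximation and proves lower bounds on communicated bits. Becker et al. (2026) obtain the tight Gaussian count $\Theta(\log\kappa\log(\sqrt d/\varepsilon))$ for oblivious score-span algorithms. Xun and Price (2026) and Chen et al. (2026) prove $\widetilde\Omega(\sqrt d)$ lower bounds using inexact scores of targets that are not log-concave. Of these lower bounds, only the Gaussian one applies to exact scores of log-concave targets. At $\kappa=2$ it gives $\Omega(\log d)$ for a restricted class of algorithms.

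**Gradient oracles.** The closest lower-bound technique is that of Zhou and Suzuki (2026), who show that $\exp(\Omega(\log^{1/3}d))$ *unsmoothed* first-order queries are necessary at $\kappa=2$. Their first step is an $\Omega(\log^2d)$ bound. It uses a Gaussian field with many frequencies, a test on its component energies, and approximation by exponential sums. Our hard targets and test are of the same type. Their conditioning argument uses the fact that gradient replies are linear in the field, which fails for smoothed scores. The new ingredients here are a change of measure that avoids linearization, the weights that give a sharp constant, and differential-operator masks for exact replies.

**Root-exponential approximation.** Rates of the form $e^{-c\sqrt r}$ go back to Newman (1964). Constructing optimal quadratures from extremal Blaschke products is classical (Bojanov, 1974; Newman, 1979; Andersson, 1980), and Proposition 3.2 adapts that construction to our weight. Braess and Hackbusch (2005) treat the related approximation of $1/x$ by exponential sums. The term *tapered* is from Trefethen, Nakatsukasa and Weideman (2021).

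## 2 Preliminaries

### 2.1 Stochastic Interpolants

Write $\delta=\kappa-1$. Let $\mathsf P_\kappa$ be the class of centered laws
$$\nu\propto e^{-\|y\|^2/2-U(y)},\qquad 0\preceq\nabla^2U\preceq\delta I_d .$$
Score oracles for different schedules are interchangeable, so we use the interpolant $x_u=\sqrt{1-u^2}\,Z+ux_1$, where $Z\sim\mathcal N(0,I_d)$, $x_1\sim\nu$ and $u\in[0,1]$. Given $x_u=x$, the posterior of $x_1$ is $\mathcal N(ux,(1-u^2)I_d)$ reweighted by $e^{-U}$. Tweedie's formula and integration by parts relate the probability-flow drift $b_u$ to the score $s_u$:
$$b_u(x)=\frac{x+s_u(x)}{u}=-\mathbb E[\nabla U(x_1)\mid x_u=x].\tag{1}$$
The last expression also defines $b_0$, which equals the mean of the target. The drift is $\delta$-Lipschitz, because $I_d\preceq-\nabla s_u\preceq(1-(1-\kappa^{-1})u^2)^{-1}I_d$ (Becker et al., 2026). Its flow carries $\mathcal N(0,I_d)$ to $\nu$.

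We use the Poincaré and Gaussian concentration inequalities for strongly log-concave laws. We also use the following consequence of the log-Sobolev and Talagrand inequalities (Otto and Villani, 2000). If $\mu'\propto e^{-K}\mu$ is 1-strongly log-concave, then
$$W_2(\mu,\mu')\le\|\nabla K\|_{L^2(\mu)}.\tag{2}$$
Finally, a log-concave density on $\mathbb R^k$ with curvature at most $L$ is bounded by $(L/2\pi)^{k/2}$. The letters $c,C$ denote universal constants that may change between occurrences.

### 2.2 Problem Setup

**Problem 2.1.** An algorithm adaptively chooses $r$ pairs $(u,x)\in[0,1]\times\mathbb R^d$ and receives each $b_u(x)$ with an error of Euclidean norm at most $\tau$. Its queries and output are arbitrary measurable functions of earlier replies and a random seed. Determine
$$\mathcal E_r(\tau)=\inf_{\rm alg}\ \sup_{\nu\in\mathsf P_\kappa}\ \sup_{\rm errors}\ W_2(\mathcal L(\text{output}),\nu).$$

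The errors may be random and may depend on the past. The case $\tau=0$ is the exact score oracle.

## 3 The Tapered Schedule

**Motivation.** To first order in $\delta$, the posterior in (1) is Gaussian. The drift then multiplies the degree-$k$ Hermite component of $-\nabla U$ by $u^k$. A sampler should therefore integrate every power $u^k$ over $[0,1]$, and the Hessian bound lets it make an error proportional to $\sqrt k$. For a Gaussian target only $k=1$ occurs.

For $v\in[0,1]$, let $B_v(z)=(z-v)/(1-vz)$.

**Definition 3.1 (Tapered schedule).** Set $T=\pi\sqrt{r/3}$, $N=e^{2T}$ and $W(u)=(1+N^{-1}-u)^{1/2}$. Let $u_1,\dots,u_{r-1}\in[0,1]$ attain
$$J_r=\min\int_0^1\prod_{j<r}B_{u_j}(u)^2\,W(u)\,du,$$
and put $u_r=1-N^{-3}$. With $f_j=\prod_{i<r,\,i\ne j}B_{u_i}^2$, define
$$w_j=\frac{\int_0^1f_j\,(1-B_{u_j}^4)\,W\,du}{f_j(u_j)\,W(u_j)}\quad(j<r),\qquad w_r=1-\sum_{j<r}w_j .$$

**Proposition 3.2.** *The minimizing nodes are distinct and lie in $(0,1)$. Moreover:*

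1. *$J_r\le Cr^3e^{-\pi\sqrt{3r}}$.*
2. *$\sum_j|w_j|\le C$, and for every integer $k\ge0$,*
$$\Big|\frac1{k+1}-\sum_jw_ju_j^k\Big|\le Cr^3e^{-\pi\sqrt{3r}}\sqrt k .$$
3. *As $r\to\infty$, the empirical law of $\operatorname{artanh}(u_j)/T$ converges to the density $2(1-s)$ on $[0,1]$.*

With $u=\tanh s$, the interpolant coefficients are $(\operatorname{sech}s,\tanh s)$. This pair is the limit of the elliptic schedule $(\operatorname{cn},\operatorname{sn})$ as its parameter tends to 1. Zoloflow spaces its nodes uniformly in elliptic time. The tapered nodes instead have the asymptotic distribution of $s_j=\frac{\pi}{\sqrt3}(\sqrt r-\sqrt j)$.

## 4 Log-Concave Sampling and Taperflow

### 4.1 Taperflow

**Algorithm 1 (Taperflow).** Draw $Z\sim\mathcal N(0,I_d)$ and return $Z+\sum_{j=1}^rw_j\,b_{u_j}(Z)$.

This is an oblivious score-span algorithm: its query times and linear update coefficients are fixed in advance. They do not depend on $d$ or $\kappa$, and all queries can be made in parallel.

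**Theorem 4.1 (Accuracy of Taperflow).** *For all $d,r\ge1$ and $0\le\delta\le1$, the $W_2$ error of Taperflow on $\mathsf P_\kappa$ is at most*
$$C\delta\sqrt d\,\big(r^3e^{-\pi\sqrt{3r}}+\delta\big)+C\tau .$$

### 4.2 Score-Oracle Complexity of Log-Concave Sampling

In the next two theorems, $d$ exceeds a universal constant, $d^{-1/3}\le\delta\le1$, and $1\le r\le c\log^2d$. For $\kappa>2$ they apply with $\delta=1$, since $\mathsf P_2\subset\mathsf P_\kappa$.

**Theorem 4.2 (Sharp minimax rate).**
$$\mathcal E_r(d^{-1/4})\ \ge\ c\,\delta\sqrt d\;r^{-3}e^{-\pi\sqrt{3r}} .$$

**Theorem 4.3 (Exact scores).**
$$\mathcal E_r(0)\ \ge\ \delta\sqrt d\;e^{-C\sqrt r}.$$
*Every $r$-query algorithm also has total variation error at least $0.8$ on some target in $\mathsf P_\kappa$. Both claims remain true if each query additionally returns the density of $x_u$ at $x$.*

**Corollary 4.4.**

1. *Let $\mathsf e_r(\kappa)$ be the infimum of $\sup_{d,\nu}W_2/\sqrt d$ over $r$-query oblivious score-span algorithms with exact scores, whose query times and coefficients do not depend on $d$. For every $r\ge1$ and $0<\delta\le1$,*
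$$c\,r^{-3}e^{-\pi\sqrt{3r}}\le\frac{\mathsf e_r(\kappa)}{\kappa-1}\le C\,r^3e^{-\pi\sqrt{3r}}+C(\kappa-1).$$
2. *Suppose that $\delta\ge d^{-1/3}$ and $M=\delta\sqrt d/\varepsilon\to\infty$, with $M\le\min(d^c,c/\delta)$. The least $r$ with $\mathcal E_r(d^{-1/4})\le\varepsilon$ is*
$$\Big(\frac1{3\pi^2}+o(1)\Big)\log^2M .$$
3. *For $\kappa\ge1+d^{-1/3}$, achieving $W_2\le1$ requires $\Omega(\log^2d)$ exact queries. This is tight when also $\kappa\le1+cd^{-1/4}$.*

For part 1, the drift is Lipschitz, so oracle errors move the output of a fixed score-span algorithm by $O(\tau)$ uniformly in $d$. Apply Theorem 4.2 and let $d\to\infty$. The remaining claims follow by substitution into the three theorems.

By comparison, one step of Zoloflow has error $O(\delta^3\sqrt d)$ on Gaussians. This is $o(1)$ throughout the range in which part 3 is tight.

## 5 Discussion

Geometric convergence uniformly in the dimension does not extend from Gaussians to $\mathsf P_\kappa$ for any $\kappa>1$. A log-concave potential can carry structure at every scale down to one set by the accuracy, and each scale costs queries in proportion to the number of digits needed there. This accounts for both the squared logarithm and the triangular density.

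Two gaps remain. Taperflow has an error floor of order $\delta^2\sqrt d$, so for fixed $\kappa$ and $r\to\infty$ we prove only lower bounds. We also do not know whether an unstable algorithm with exact scores can improve the constant $\pi\sqrt3$.

# Appendix

## A Organization

Appendix B proves the upper bounds. Appendix C sets up an argument common to both lower bounds and proves Theorem 4.2. Appendix D proves Theorem 4.3.

Throughout, $g(s)=-\log|\tanh s|=2\sum_{k\text{ odd}}e^{-2k|s|}/k$. It satisfies
$$\int_{\mathbb R}g=\frac{\pi^2}4,\qquad-\log|B_{\tanh s'}(\tanh s)|=g(s-s').\tag{3}$$
Under $u=\tanh s$ with $s\ge0$, we have
$$e^{-3s}\,ds\le W\,du\le C(e^{-3s}+e^{-T-2s})\,ds.\tag{4}$$

## B Properties of the Tapered Schedule and Taperflow

### B.1 Proof of Proposition 3.2

Write $B=\prod_{j<r}B_{u_j}$.

**The minimizing nodes.** A node at 1 contributes the factor 1 and can be improved. At a node equal to 0, the derivative of the objective is negative. If two nodes coincide, move them by $\pm\epsilon$ in the variable $s$. Their joint factor $B_v^4$ becomes $B_v^4-2\epsilon^2B_v^2(1-B_v^4)+O(\epsilon^4)$, which lowers the objective. The nodes are therefore interior and distinct, and stationarity gives
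$$\int_0^1WB^2\,\frac{1-u^2}{(u-u_j)(1-u_ju)}\,du=0.\tag{5}$$

**Part 1.** We may assume $T\ge8$. Put $T'=T-4$, and take trial nodes $s_j=T'-\pi\sqrt{j/3}$ for $1\le j\le3T'^2/\pi^2$. At least $T$ nodes remain, and we place them at $s=0$.

The tail counting function of the $s_j$ differs by at most 1 from that of the density $\frac6{\pi^2}(T'-s')_+$ on $[0,\infty)$. The function $\min(g,\log T)$ has total variation $2\log T$, and differs from $g$ by $O(1/T)$ in $L^1$. Integration by parts gives, for $s\ge0$,
$$\sum_jg(s-s_j)\ge\frac6{\pi^2}\int_0^\infty g(s-s')(T'-s')_+\,ds'-2\log T-C.$$
By the series for $g$, extending the integral to $s'<0$ adds at most $Tg(s)$. The nodes at 0 supply this amount. By convexity and (3), the term extended to $\mathbb R$ is at least $\frac32(T'-s)_+$. The trial product thus satisfies $B^2\le CT^4e^{-3(T-s)_+}$, and (4) gives $J_r\le CT^5e^{-3T}$.

**Part 2.** Let $f$ be holomorphic near the closed unit disk. The Poisson integral of $f/B^2$ at $u\in(0,1)$ is
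$$\mathcal P[f/B^2](u)=\frac1{2\pi i}\oint\frac{f(\xi)}{B(\xi)^2}\,\frac{1-u^2}{(\xi-u)(1-u\xi)}\,d\xi .$$
Evaluate this by residues, multiply by $WB^2$, and integrate over $[0,1]$. The coefficient of each $f'(u_j)$ vanishes by (5). Hence there are numbers $\tilde w_j$ such that
$$\int_0^1Wf-\sum_{j<r}\tilde w_jf(u_j)=\int_0^1WB^2\,\mathcal P[f/B^2].\tag{6}$$
The right side has modulus at most $J_r\sup_{|z|\le1}|f|$.

Take $f=f_j$ and use $\mathcal P[B_{u_j}^{-2}](u)=B_{u_j}(u)^2$. This shows that $\tilde w_j=w_jW(u_j)>0$. Taking $f=1/W$ gives $\sum_{j<r}w_j\le1+J_r\sqrt N\le C$.

Finally, take $f=(1-z^k)/W$, which is bounded by $\sqrt{2k}$ on the disk. Since $\sum_jw_j=1$, the error on $u^k$ is at most
$$\sqrt{2k}\,J_r+|w_r|(1-u_r^k)\le C\sqrt k\,(J_r+N^{-3/2}).$$

**Part 3.** Fix $0\le x<y\le1$. Let $m$ be the number of nodes within $\sqrt T$ of $[xT,yT]$ in the variable $s$. Jensen's inequality on this interval, together with (3), (4) and part 1, gives
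$$\frac{3T(x+y)}2+\frac{\pi^2m/2+o(r)}{(y-x)T}\ge3T-o(T).$$
Therefore $m/r\ge\int_x^y2(1-s)\,ds-o(1)$. The density $2(1-s)$ has total mass 1, so these lower bounds determine the limit. ∎

### B.2 Proof of Theorem 4.1

Let $X_u$ be the exact trajectory from $Z$. Centering gives $\mathbb E_\nu\nabla U=0$, so the Poincaré inequality yields $\|\nabla U\|_{L^2(\nu)}\le\delta\sqrt d$. By (1), $\|X_u-Z\|_{L^2}\le\delta\sqrt d$. Since $\nabla U$ and $b_u$ are $\delta$-Lipschitz,
$$\|\nabla U(Z)\|_{L^2}\le2\delta\sqrt d,\qquad\Big\|X_1-Z-\int_0^1b_u(Z)\,du\Big\|_{L^2}\le\delta^2\sqrt d .$$

Let $\mathsf T_uf(x)$ be the mean of $f$ under $\mathcal N(ux,(1-u^2)I_d)$. Apply (2) to this Gaussian and the posterior. This gives
$$\|b_u(Z)+\mathsf T_u\nabla U(Z)\|_{L^2}\le\delta\|\nabla U(Z)\|_{L^2}\le2\delta^2\sqrt d .$$

Decompose $\nabla U=\sum_kh_k$ by Hermite degree. Then $\mathsf T_uh_k=u^kh_k$, and
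$$\sum_kk\|h_k\|_{L^2}^2=\mathbb E\|\nabla^2U(Z)\|_{\rm HS}^2\le\delta^2d .$$
By Proposition 3.2, the quadrature error for $u\mapsto\mathsf T_u\nabla U(Z)$ is at most $Cr^3e^{-\pi\sqrt{3r}}\delta\sqrt d$ in $L^2$. Adding the errors, and using $\sum_j|w_j|\le C$, proves the theorem. ∎

## C Lower Bounds from Hidden Profiles

We draw a random potential $H$ and define linear statistics of the underlying field that are very negative at a true sample. Given an algorithm's output $x$, we then find a profile around $x$ that is nearly flat on every queried posterior. Adding this profile to $H$ barely changes the likelihood of the replies. If the statistics at $x$ were very negative, however, it would greatly increase the prior likelihood. Such outputs must therefore be rare.

### C.1 The hard potentials

We allow one additional query, used for centering, and call the total $r$. This affects only constants. Fix a multiplicity $n$, equal to 1 for Theorem 4.2 and to a large universal integer for Theorem 4.3. Set
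$$T=\pi\sqrt{nr/3},\quad N=e^{2T},\quad\rho=e^{-1/(2N)},\quad\Lambda=C_0T,\quad a=c_0\delta\sqrt d/T^2,$$
$$\lambda=N^{3/2}\log^4d,\qquad\omega=d^{-2/5},\qquad\zeta=d^{-9/20}.$$
Here $C_0$ is large, and then $c_0$ is small. The weight $W$ is defined as before, with this $N$. The assumption $r\le c\log^2d$ ensures that $N\le d^{1/100}$ and $\lambda\le d^{1/50}$.

Define the overlap
$$z_x(y)=\rho\exp\Big(-\frac{\Lambda\|x-y\|^2}d-\frac{\|x\|^2+\|y\|^2}{100Nd}\Big).$$
It satisfies $\|\nabla z_x\|^2+\|\nabla^2z_x\|\le C\Lambda/d$. Let $G_1,G_2,\dots$ be independent centered Gaussian fields, where $G_k$ has covariance $(z_x(y)/\rho)^k$. Each is a stationary field multiplied by a Gaussian envelope. Put
$$H=a\sum_{k\ge1}k^{-3/2}\rho^kG_k,\qquad q(y)=e^{-(1+\delta/2)\|y\|^2/2-H(y)}.$$

A *label* is a tuple $\sigma=(z_1,\dots,z_r)$ with entries in $3\zeta\mathbb Z\cap[0,\rho]$. There are at most $d^r$ labels. For each label define
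$$\phi_j=\frac{B_{z_j}^2+\omega^2}{1+\omega^2},\qquad F_\sigma(z)=\int_0^zW\prod_j\phi_j^n=\sum_{k\ge1}\hat F_kz^k,\qquad I_\sigma=\sum_kk^{3/2}\hat F_kG_k .$$
Then
$$\operatorname{Cov}(H(y),I_\sigma(x))=aF_\sigma(z_x(y)).\tag{7}$$
The *profile* at $x$ is $K_{\sigma,x}=\lambda F_\sigma\circ z_x$.

**Lemma C.1.** *If $\|x\|\le3\sqrt d$, then $F_\sigma(z_x(x))\ge N^{-3/2}$. Moreover, $\sum_kk^4\hat F_k^2\le CT^5$ and $|\hat F_k|\le Ce^{-k/(CT^2N)}$.*

*Proof.* We have $z_x(x)\ge1-1/N\ge\tanh T$, and $\phi_j\ge B_{z_j}^2$ on $[0,1]$. By (3), (4) and Jensen's inequality on $[0,T]$,
$$F_\sigma(z_x(x))\ge T\exp\Big(-\frac{3T}2-\frac{\pi^2nr}{2T}\Big)=Te^{-3T}.$$

On the unit circle, $|\phi_j|\le1$ and $|B_{z_j}'(z)|\le2/|z-z_j|\le C/|W(z)|^2$. The last step uses $1-z_j\ge1/(3N)$. Thus $|F_\sigma''|\le Cnr/|W|$ there. Parseval's identity gives $\sum k^4\hat F_k^2\le C(nr)^2\log N\le CT^5$.

Finally, $|B_{z_j}'|\le CN$ on $|z|\le1+1/(6N)$. Hence $|F_\sigma'|\le C$ on $|z|\le1+1/(CnrN)$, and Cauchy's estimate gives the last claim. ∎

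**Lemma C.2.** *Let $X=\sum c_kG_k$ satisfy $\sum c_k^2k^i\le A^2$ and $\sum c_k^2k^{i+1}\le A'^2$, where $A'\ge A$. With probability at least $1-e^{-d}$,*
$$\sup_y\|\nabla^iX(y)\|_{\rm op}\le CA\Big(\frac{C(i+1)\Lambda}d\Big)^{i/2}\sqrt{d\log\frac{C(i+1)N\Lambda A'}A}.$$

*Proof.* The stationary factor of $G_k$ has spectral law $\mathcal N(0,2k\Lambda I_d/d)$. By Leibniz's rule, an $i$-th derivative of $G_k$ in unit directions has standard deviation at most $(C(i+1)k\Lambda/d)^{i/2}e^{-\|y\|^2/(200Nd)}$.

Consider the process $\partial_v^iX(y)$ for unit $v$ and $j\le\|y\|/\sqrt{Nd}\le j+1$. Its standard deviation is at most $s_j=A(C(i+1)\Lambda/d)^{i/2}e^{-j^2/200}$. Its $L^2$ Lipschitz constant in $(y/\sqrt{Nd},v)$ is at most $Cs_j(i+1)\sqrt{N\Lambda}\,A'/A$. Apply Dudley's entropy bound in dimension $2d$, and the Borell–TIS inequality with deviation $Cs_j\sqrt{d+j}$ (Adler and Taylor, 2007). A union bound over $j\ge0$ finishes the proof. ∎

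By these two lemmas, the following *good event* has probability at least $1-e^{-d/2}$:
$$\|\nabla^2H\|\le\frac\delta4,\qquad\|\nabla H\|\le\frac{\sqrt d}4,\qquad\|\nabla^iH\|\le d^{Ci}\ \ (1\le i\le6r+2),\qquad\max_\sigma\|\nabla I_\sigma\|\le CT^{7/2}.$$
All four bounds hold on the whole of $\mathbb R^d$.

Define the test sets
$$S_0=\Big\{\|x\|\le2\sqrt d,\ \max_\sigma I_\sigma(x)\le-\tfrac34aN^{-3/2}\Big\},\qquad S=\Big\{\|x\|\le3\sqrt d,\ \max_\sigma I_\sigma(x)\le-\tfrac12aN^{-3/2}\Big\}.$$
On the good event,
$$\operatorname{dist}(S_0,S^c)\ge c\,\delta\sqrt d\;T^{-11/2}e^{-\pi\sqrt{3nr}}\ge d^{1/8}.\tag{8}$$

### C.2 True samples pass the test

**Lemma C.3.** *Given the fields, draw $x$ from the density proportional to $q$. Then $\mathbb P(x\in S_0)\ge0.99$.*

*Proof.* Let $x'$ be a second, conditionally independent draw. On the good event the curvature of $q$ lies in $[1,2]$, and its mode has norm at most $\sqrt d/4$. Concentration gives $\|x\|\le2\sqrt d$, and the density bound gives $\|x-x'\|\ge\sqrt d/10$, except with probability $e^{-cd}$. In particular, $\|z_x(x')\|_{L^2}\le e^{-\Lambda/100}+e^{-cd}$.

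Put $X_k=G_k(x)+ak^{-3/2}z_x(x)^k$. Gaussian integration by parts, applied under the integral against $q/\!\int q$, gives
$$\mathbb EX_k^2=\mathbb E\,(z_x(x)/\rho)^k+ak^{-3/2}\,\mathbb E\big[X_k\,z_x(x')^k\big].$$
Hence $\|X_k\|_{L^2}\le1+ak^{-3/2}\rho^{k-1}\|z_x(x')\|_{L^2}$.

Now $I_\sigma(x)+aF_\sigma(z_x(x))=\sum_kk^{3/2}\hat F_kX_k$. By Lemma C.1,
$$\mathbb E\max_\sigma|I_\sigma(x)+aF_\sigma(z_x(x))|\le C(T^2N)^{5/2}+CaN(e^{-\Lambda/100}+e^{-cd}).$$
For large $C_0$ and $d$, this is at most $10^{-3}aN^{-3/2}$. Markov's inequality and the first claim of Lemma C.1 conclude the proof. ∎

### C.3 Algorithms fail the test

Consider an oracle whose replies have dimension at most $d+1$ and, given $H$, form a Gaussian process indexed by the queries. For a list $\boldsymbol\eta$ of $r$ distinct queries, assume that the replies have a nondegenerate density $\mathsf g_{H,\boldsymbol\eta}$.

We say that the oracle *hides profiles* if there are invertible diagonal matrices $D_\sigma$ with the following property. On the good event, for all $\boldsymbol\eta$ and all $\|x\|\le3\sqrt d$, some label $\sigma$ satisfies
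$$\mathsf g_{H,\boldsymbol\eta}(Y)\le2\,|\det D_\sigma|^{-1}\,\mathsf g_{H+K_{\sigma,x},\boldsymbol\eta}(D_\sigma^{-1}Y)\tag{9}$$
for every $Y$ whose squared Mahalanobis distance under $\mathsf g_{H,\boldsymbol\eta}$ is at most $4r(d+1)$.

**Lemma C.4.** *If the oracle hides profiles, the output of any $r$-query algorithm lies in $S$ with probability $o(1)$.*

*Proof.* Fix the seed. We may assume that the algorithm is defined for all replies and always makes $r$ distinct queries. The queries $\boldsymbol\eta(Y)$ and the output $x(Y)$ are functions of the transcript $Y$.

Given the fields, $Y$ has density $\mathsf g_{H,\boldsymbol\eta(Y)}(Y)$, which is the product of the successive conditional densities. Its standardized innovations are independent standard Gaussians. The Mahalanobis condition therefore fails with probability $o(1)$.

By (7), adding $K_{\sigma,x}$ to $H$ is the Cameron–Martin shift associated with $(\lambda/a)I_\sigma(x)$. This variable has variance at most $C\lambda^2T^5/a^2\le1$. Hence, for fixed $x,\sigma$ and any $\Psi\ge0$,
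$$\mathbb E\big[\mathbf 1\{I_\sigma(x)\le-\tfrac12aN^{-3/2}\}\,\Psi(H+K_{\sigma,x})\big]\le2e^{-(\log d)^4/2}\,\mathbb E\Psi(H).$$

Bound the right side of (9) by its sum over all labels, and apply the last inequality for each fixed $Y$. This gives
$$\mathbb P(x(Y)\in S)\le o(1)+4e^{-(\log d)^4/2}\sum_\sigma\mathbb E\int\mathsf g_{H,\boldsymbol\eta(D_\sigma Y')}(Y')\,dY'.$$
Each integral equals 1. Its integrand is the transcript density of the algorithm that multiplies its replies by $D_\sigma$ before using them. Since there are at most $e^{(\log d)^3}$ labels, the claim follows. ∎

### C.4 Proof of Theorem 4.2

Take $n=1$. Let $b^q$ be the drift (1) of the law proportional to $q$. Consider the oracle that returns $b^q_u(x')$ plus fresh noise $\mathcal N(0,\varsigma^2I_d)$, where $\varsigma=d^{-3/4}/10$. We index queries by their position as well, so that they are distinct.

**The oracle hides profiles.** Let $\mu_j$ be the posterior at query $j$. Obtain $z_j$ by rounding $\mathbb E_{\mu_j}z_x$ down to the grid, and write $K=K_{\sigma,x}$. Concentration gives $\|B_{z_j}\circ z_x\|_{L^4(\mu_j)}\le CN\zeta\le\omega$. Therefore
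$$\|\nabla K\|_{L^2(\mu_j)}\le C\lambda\omega^2\sqrt{\Lambda/d}\le d^{-1.27}.$$
Also $\|\nabla^2K\|\le C\lambda rN\Lambda/d\le\delta/4$. By (1) and (2), adding $K$ to $H$ changes the mean of each reply by at most $2d^{-1.27}$. On the Mahalanobis ball, the log-density changes by at most $Cr\sqrt d\,d^{-1.27}/\varsigma=o(1)$. Thus (9) holds with $D_\sigma=I$.

**Centering.** Let $\bar y$ be the mean of $q$, and let $\nu$ be its centered translate. On the good event, $\nu\in\mathsf P_\kappa$, and its drift is $b^q_u(x+u\bar y)-\bar y$.

One query at $u=0$ gives an estimate $\hat y$ of $\bar y$. Using $\hat y$ in place of $\bar y$, we can simulate an oracle for $\nu$. Except with probability $o(1)$, every noise vector has norm at most $2\varsigma\sqrt d$, so all simulated errors are at most $6\varsigma\sqrt d\le d^{-1/4}$. Replacing any larger error by zero gives an admissible oracle that agrees with the simulation with probability $1-o(1)$.

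**Conclusion.** Run any algorithm on the simulation and add $\hat y$ to its output. By Lemmas C.3 and C.4 and averaging, some good realization has the following two properties after translation by $\bar y$. The target gives mass at least $0.9$ to $S_0$, and the output lies within distance 1 of $S^c$ with probability at least $0.9$. Under any coupling, both events occur with probability at least $0.8$. The theorem follows from (8). ∎

## D Lower Bound for Exact Scores

We now build the oracle noise into the target. Two constants $C_1,C_2$ are chosen first, then $n$, and finally $d$ is taken large. Constants $C$ do not depend on $n$, while constants $C_n$ may.

### D.1 Proof of Theorem 4.3

**Masked targets.** Put
$$R(y)=d+\|y\|,\qquad\varrho(y)=(1+\|y\|^2/d^2)^{-1},\qquad\chi(y)=(d^2+\|y\|^2)^{-C_1}.$$
Consider indices $\iota=(D,j,\alpha,\beta)$, where $1\le D\le r$, $0\le j\le nr$, and $\alpha,\beta$ are multi-indices with $|\alpha|+|\beta|\le6D$. There are at most $d^{8D}$ indices with a given $D$. Let
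$$A_\iota=\chi^D\varrho^jy^\alpha\partial^\beta .$$
Let the *masks* $M_\iota$ be independent copies of $\xi+\sum_k\rho^kG_k$, where $\xi$ is an independent standard Gaussian scalar. Take them independent of the fields in Appendix C. With $*$ denoting the formal adjoint, set
$$p=q+\sum_\iota A_\iota^*(M_\iota q).$$

By Lemma C.2, with probability $1-o(1)$ all derivatives of order $i\le6r+2$ of all masks are at most $d^{C(i+1)}$. Derivatives of these orders of $\chi^D\varrho^j$ are bounded by $\chi^D\varrho^j$, since the orders and exponents are $O(\log^2d)$ and the length scale is $d$.

On the good event, Leibniz's rule then bounds each term of $p/q-1$, and its partial derivatives up to order two, by $\chi^DR^{CD}$. This $C$ does not depend on $C_1$, so for large $C_1$ the bound is at most $d^{-30D}$. Thus $p>0$, and both $\log(p/q)$ and its Hessian have norm at most $d^{-10}$.

Let $\nu$ be the centered translate of $(p/\!\int p)*\mathcal N(0,d^{-3}I_d)$. Gaussian convolution changes a curvature bound $L$ to $(L^{-1}+d^{-3})^{-1}$, so $\nu\in\mathsf P_\kappa$.

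**The oracle.** For $\eta=(\theta,t)\in\mathbb R^d\times[0,d^3]$, let $e_\eta(y)=e^{\langle\theta,y\rangle-t\|y\|^2/2}$, and return
$$Y(\eta)=\int(1,y)\,e_\eta(y)\,p(y)\,dy .$$
The query $\eta=0$ gives the mass of $p$ and its mean $\bar y$. For $u>0$, one further query, with $1/t=d^{-3}+(1-u^2)/u^2$ and $\theta=t(x/u+\bar y)$, gives the exact density and score of $x_u$ at $x$.

For $f$ a polynomial times $e_\eta$, integration by parts gives
$$\int fp=\int fq+\sum_\iota\int M_\iota\,(A_\iota f)\,q.\tag{10}$$
The replies are therefore Gaussian given $H$. For distinct queries they are nondegenerate. Indeed, the functions $(1,y)e_{\eta_j}$ are linearly independent, and the masks with $\alpha=\beta=0$ have a strictly positive definite kernel.

**Proposition D.1.** *Let $n$ be a sufficiently large universal constant. Fix a good $H$, distinct queries $\eta_1,\dots,\eta_r$, and $\|x\|\le3\sqrt d$. There is a label $\sigma$ with the following property. Let $Y'$ be the replies for $H+K_{\sigma,x}$ with the same masks, and let $D_\sigma$ multiply the $j$-th reply by $e^{\lambda F_\sigma(z_j)}$. Then, for every $\ell\in\mathbb R^{r(d+1)}$,*
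$$\|\langle\ell,D_\sigma Y'-Y\rangle\|_{L^2}\le d^{-10}\operatorname{sd}\langle\ell,Y\rangle .$$

In coordinates where $Y$ is standard Gaussian, $D_\sigma Y'$ has mean $O(d^{-10})$ and covariance $I+O(d^{-10})$. This implies (9), so the oracle hides profiles.

We finish as in C.4. The laws proportional to $p$ and $q$ differ by $o(1)$ in total variation, and the convolution moves a sample by less than 1 with probability $1-o(1)$. So, for some admissible realization translated by $\bar y$, the target lies within 1 of $S_0$ and the output lies in $S^c$, each with probability at least $0.9$. By (8), both claims of Theorem 4.3 follow. ∎

### D.2 Proof of Proposition D.1

Write $\ell=(a_j,v_j)_{j\le r}$. Let it act on functions of $\eta$ by
$$\ell(\psi)=\sum_j\big(a_j\psi(\eta_j)+\langle v_j,\nabla_\theta\psi(\eta_j)\rangle\big),$$
so that $\langle\ell,Y\rangle=\ell(\int e_\eta p)$. Let $\Pi$ be the projection onto the orthogonal complement of all $\theta_j$ and $v_j$, and put $w(y)=\|\Pi y\|^2$. For polynomials and differential operators, $\|\cdot\|_1$ is the sum of the absolute values of the coefficients.

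**i. Polynomials in $\eta$ act through differential operators.** Let $\mathcal D=\langle\Pi y,\nabla\rangle$, and let $\mathbf e$ be the image of the $i$-th coordinate vector under $I-\Pi$. If $\Pi\theta=0$, then
$$(2j-\mathcal D)(w^je_\eta)=t\,w^{j+1}e_\eta,\qquad\big(w\,\partial_{\mathbf e}+\langle\mathbf e,y\rangle(2j-\mathcal D)\big)(w^je_\eta)=\theta_i\,w^{j+1}e_\eta .$$
Compose these operators and multiplication by $w$. For any polynomial $P$ of degree at most $2D$, we obtain an operator $\mathsf A_P=\sum_{|\alpha|+|\beta|\le6D}c_{\alpha\beta}\,y^\alpha\partial^\beta$ such that
$$\mathsf A_Pe_\eta=w^{2D}P(\eta)\,e_\eta\quad\text{when }\Pi\theta=0,\qquad\|\mathsf A_P\|_1\le d^{CD}\|P\|_1.\tag{11}$$
The functional $\ell$ depends only on values on the subspace $\Pi\theta=0$.

**ii. Cubes, bulks and the label.** Choose a grid of cubes of side $d^{-12}$ in $\mathbb R^{d+1}$ such that every $\eta_j$ is at least $d^{-13}$ from the boundary of its cube. This is possible by shifting each coordinate separately.

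For an occupied cube $Q$, let $m_Q$ be its number of queries, and let $\ell_Q$ be the corresponding part of $\ell$. Let $\eta_Q$ be its center, and put $\Delta_Q=d+\|\eta_Q\|$. For $\eta\in Q$, the law $\mu_\eta\propto e_\eta q$ has curvature in $[1/2,2d^3]$. Put $\bar z_Q=\mathbb E_{\mu_{\eta_Q}}z_x$, and define the *bulk*
$$\mathcal B_Q=\big\{\Delta_Q^{1/5}\le R\le\Delta_Q^2,\quad w\ge\Delta_Q^{-6},\quad|z_x-\bar z_Q|\le\zeta\big\}.$$
We claim that
$$\mu_\eta(\mathcal B_Q^c)\le\Delta_Q^{-d^{1/20}}\qquad(\eta\in Q).\tag{12}$$

The mean of $\mu_\eta$ is $(\theta-\mathbb E\nabla H)/(1+\delta/2+t)$, so concentration gives the upper bound on $R$. Conditionally on $(I-\Pi)y$, the density of $\Pi y$ is at most $d^{3k/2}$, where $k=\operatorname{rank}\Pi\ge d/2$. Hence $\mu_\eta(w<\Delta_Q^{-6})\le\Delta_Q^{-d/2}$. For the other two conditions there are two cases.

- Suppose $\Delta_Q\le d^5$. The lower bound on $R$ is automatic. Each partial derivative of $\mathbb E_{\mu_\eta}z_x$ is $O(d^{10})$, so this mean varies by $O(1/d)$ over $Q$. The condition on $z_x$ then fails with probability at most $2e^{-c\zeta^2d/\Lambda}$.
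- Suppose $\Delta_Q>d^5$. The mean has norm at least $\Delta_Q^{2/5}/3$. Except with probability $\exp(-c\Delta_Q^{4/5})$, we have $\|y\|\ge\Delta_Q^{2/5}/6$ and $z_x\le e^{-d}$. In particular, $\bar z_Q\le2e^{-d}$.

This proves (12). For $\eta_j\in Q$, let $z_j=z_Q$ be $\bar z_Q$ rounded down to the grid. This defines a label $\sigma$ that does not depend on $\ell$. Write $K=K_{\sigma,x}$ and $K_Q=\lambda F_\sigma(z_Q)$.

**iii. The profile is flat on each bulk.** Let
$$U_Q(y)=\prod_{\eta_j\in Q}\big(\varrho(y)\,\phi_j(z_x(y))\big)^n.$$
We claim that on $\mathcal B_Q$,
$$U_Q\le\Delta_Q^{-nm_Q/10},\qquad|e^{K_Q-K}-1|\le\prod_{Q'}U_{Q'}.\tag{13}$$
On the bulk, $|z_x-z_Q|\le4\zeta$. For $\eta_j\in Q$ this gives $\varrho\phi_j\le2\omega^2\varrho\le R^{-1/2}$, which proves the first bound.

For the second, suppose first that $\|y\|\le d^{3/4}$. Since $|(\log\phi_j)'|\le CN/\omega$ on $[0,\rho]$, the product $\prod_j\phi_j^n$ varies by a factor of at most $e$ between $z_Q$ and $z_x(y)$. Also $\varrho^{nr}\ge1/2$. Thus $|K-K_Q|\le C\lambda\zeta\prod U_{Q'}$, and $\lambda\zeta=o(1)$.

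If $\|y\|>d^{3/4}$, then $z_x(y)\le e^{-\|y\|^2/(2d)}$. This forces $z_Q=0$, and hence $K_Q=0$. In this case
$$|K|\le2\lambda e^{-\|y\|^2/(2d)}\le\tfrac12(\omega^2\varrho/2)^{nr}\le\tfrac12\prod U_{Q'}.$$

**iv. A norm on each cube.** Define
$$L_Q(\eta)=\prod_{\eta_j\in Q}\frac{\|\eta-\eta_j\|^2}{1+\|\eta_j\|^2},\qquad\mathsf v=d^{-C_2}\chi w^2,\qquad h_Q=U_Q+\mathsf v^{m_Q}L_Q,$$
$$\Omega_Q(y,\eta)=e_\eta\,q\prod_{Q'\ne Q}h_{Q'},\qquad\Gamma_Q(\eta)=\int\Omega_Q\,dy .$$
The first term of $h_Q$ is small on $\mathcal B_Q$. The second vanishes to second order at the queries in $Q$.

Let $\|\psi\|_Q=\max_{|\gamma|\le2m_Q}\sup_Q|\partial^\gamma\psi|$, and set
$$\|\ell_Q\|=\sup\{|\ell_Q(\Gamma_Q\psi)|:\|\psi\|_Q\le1\}.$$
Queries outside $Q$ are at least $d^{-13}$ from $Q$. Hence $|\partial_\eta^\gamma\Omega_Q|\le R^{15|\gamma|}\Omega_Q$ for $\eta\in Q$. The same bound holds if any factor $h_{Q'}$ is replaced by one of its two terms.

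Since $h_{Q'}\ge(\omega^2\varrho/2)^{nm_{Q'}}$, we have $\Gamma_Q\ge\Delta_Q^{-C_nr}\int e_\eta q$. By (12) and Cauchy–Schwarz,
$$\int_{\mathcal B_Q^c}e^{2\lambda}(\Delta_Q+\|y\|)^{C_nr}e_\eta q\le\Delta_Q^{-d^{1/30}}\,\Gamma_Q(\eta).\tag{14}$$
Every integrand to which we apply this bound, with its $\eta$-derivatives up to order $2r$, is dominated by the integrand of (14). In particular, $|\partial^\gamma\Gamma_Q|\le\Delta_Q^{C|\gamma|}\Gamma_Q$.

Suppose that such an integrand $f$ satisfies $|\partial^\gamma_\eta f|\le\epsilon R^{C|\gamma|}\Omega_Q$ on the bulk. The quotient rule then gives
$$\Big\|\Gamma_Q^{-1}\int f\,dy\Big\|_Q\le\Delta_Q^{Cm_Q}\big(\epsilon+\Delta_Q^{-d^{1/30}}\big).\tag{15}$$

Finally, put
$$\Xi=\max_Q\|\ell_Q\|\,\Delta_Q^{-nm_Q/20}.$$
We show that the perturbation is at most $d^{-10}\Xi$, and that the standard deviation is at least $\Xi$.

**v. The perturbation is small.** By (10), $\langle\ell,D_\sigma Y'-Y\rangle$ is the sum of a deterministic term,
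$$\sum_Q\ell_Q\Big(\int(e^{K_Q-K}-1)\,e_\eta q\Big),$$
and one centered Gaussian term for each $\iota$. The standard deviation of term $\iota$ is the supremum of
$$\sum_Q\ell_Q\Big(\int\Psi\,(e^{K_Q-K}-1)\,(A_\iota e_\eta)\,q\Big)$$
over $\Psi$ in the unit ball of the Cameron–Martin space of a mask. Every such $\Psi$ satisfies $|\Psi|\le\sqrt{2N}\le d$.

The $\gamma$-th $\eta$-derivative of $A_\iota e_\eta/e_\eta$ is at most $d^{|\gamma|}\chi^D(R+\|\eta\|)^{CD}$, with $C$ independent of $C_1$. On the bulk $\Delta_Q\le R^5$, so for large $C_1$ this is at most $d^{|\gamma|-10D}$. Apply (13) and (15), using $U_{Q'}\le h_{Q'}$, and sum over $\iota$. For large $n$,
$$\|\langle\ell,D_\sigma Y'-Y\rangle\|_{L^2}\le\sum_Q\|\ell_Q\|\,\Delta_Q^{(C-n/10)m_Q}\le d^{-10}\,\Xi.\tag{16}$$

**vi. The variance is large.** Let $Q_*$ attain $\Xi$, and use the subscript $*$ for its quantities. For a polynomial $P$ of degree at most $2m_*$, put
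$$\Theta(\eta)=P(\eta)J(\eta),\qquad J(\eta)=\int\mathsf v^{m_*}\,\Omega_*\,dy .$$

*The variance controls $\ell(\Theta)$.* Expand the product $\prod_{Q\ne Q_*}h_Q$. Each term is indexed by the set of cubes in which the second summand is chosen. Let $D\le r$ be the number of queries in those cubes and in $Q_*$ together.

By (11), on $\Pi\theta=0$ this term is a linear combination of integrals $\int\Phi(z_x)\,(A_\iota e_\eta)\,q$, where $\Phi$ is a product of powers of the $\phi_j$. For large $C_2$, the coefficients have total size at most $d^{(C-C_2)D}\|P\|_1\le d^{-D}\|P\|_1$.

Since $|\Phi|\le1$ on the unit disk, its Taylor coefficients have $\ell^2$ norm at most 1. Therefore $\Phi\circ z_x$ lies in the unit ball of the Cameron–Martin space of a mask. By (10) and independence of the masks, applying $\ell$ to any one of these integrals gives at most $\operatorname{sd}\langle\ell,Y\rangle$ in modulus. The sum of $d^{-D}$ over all terms is at most $d^{-1}(1+d^{-1})^r\le1$. Hence
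$$|\ell(\Theta)|\le\|P\|_1\operatorname{sd}\langle\ell,Y\rangle.\tag{17}$$

*The choice of $P$.* On $\mathcal B_*$ we have $\mathsf v\ge\Delta_*^{-C}$. By (14), on $Q_*$ this gives $J\ge\Delta_*^{-Cm_*}\Gamma_*$ and $|\partial^\gamma J|\le\Delta_*^{C|\gamma|}J$. Choose $\psi$ with $\|\psi\|_{Q_*}\le1$ and $\ell_*(\Gamma_*\psi)\ge\|\ell_*\|/2$. Then $\tilde\psi=\psi\Gamma_*/J$ satisfies $\|\tilde\psi\|_{Q_*}\le\Delta_*^{Cm_*}$.

List each query in $Q_*$ twice, as $\xi_0,\dots,\xi_{2m_*-1}$. Let $P$ be the Kergin interpolant (Kergin, 1980; Micchelli, 1980),
$$P(\eta)=\sum_{i=0}^{2m_*-1}\int_{\Sigma_i}\nabla^i\tilde\psi\Big(\sum_{l=0}^is_l\xi_l\Big)[\eta-\xi_0,\dots,\eta-\xi_{i-1}]\,ds,$$
where $\Sigma_i$ is the standard simplex, of volume $1/i!$. This polynomial has the same value and gradient as $\tilde\psi$ at each repeated node. Consequently,
$$\ell_*(\Theta)\ge\tfrac12\|\ell_*\|,\qquad\|P\|_1\le\Delta_*^{Cm_*}.$$
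These bounds hold however close together the queries are.

*The other cubes.* Fix $Q\ne Q_*$. In computing $\ell_Q(\Theta)$ we may replace $h_Q$ by $U_Q$, because $L_Q$ vanishes to second order at the queries in $Q$. After this replacement, $\Theta$ becomes $(P/L_*)\int f\,dy$, where
$$f=U_Q\,\mathsf v^{m_*}L_*\,e_\eta\,q\prod_{Q'\ne Q,Q_*}h_{Q'}\ \le\ U_Q\,\Omega_Q .$$
For $\eta\in Q$ and $\eta_j\in Q_*$, we have $1+\|\eta\|\le\Delta_*^C\|\eta-\eta_j\|$. Since $\deg P\le\deg L_*$, it follows that $\|P/L_*\|_Q\le\Delta_*^{Cm_*}d^{Cm_Q}$. By (13) and (15), for large $n$,
$$\sum_{Q\ne Q_*}|\ell_Q(\Theta)|\le\Delta_*^{Cm_*}\sum_Q\|\ell_Q\|\,\Delta_Q^{(C-n/10)m_Q}\le\Delta_*^{Cm_*}\,\Xi\le\tfrac14\|\ell_*\|.$$

Thus $\ell(\Theta)\ge\|\ell_*\|/4$. For large $n$, (17) gives
$$\operatorname{sd}\langle\ell,Y\rangle\ge\Delta_*^{-Cm_*}\|\ell_*\|\ge\Xi .$$
Together with (16), this proves the proposition. ∎
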